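# The Exact Menger Constant of Hop-Blind Routing Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under a routing policy, a minimum cut can be larger than a maximum set of disjoint routes. We determine the worst-case ratio for every *hop-blind* policy, meaning a rule on sequences of link classes that is inherited by subpaths and unaffected by subdividing links. Each direction of a link may be closed or may carry any of finitely many classes. If the policy also permits shortcuts, it is a finite union of products $A_1^*\cdots A_k^*$, and the ratio equals the least number $\Gamma$ of stars in such an expression. A polynomial algorithm attains ratio $\Gamma$ for node-disjoint and for link-disjoint routes, and every smaller ratio is NP-hard. For all other hop-blind policies the ratio is $\Omega(\sqrt n)$. In particular, non-strict temporal graphs of lifetime $k$ satisfy the vertex form of Menger's theorem up to a factor of exactly $k$. Assuming the Unique Games Conjecture, we also show that $k$ is the optimal ratio for minimum node cuts under every reflexive, transitive forwarding relation with $k$ distinct rules.**

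## I. Introduction

An operator who wants a connection to survive failures cares about two numbers: how many disjoint routes can be set up in advance, and how many failures it takes to destroy every route. Menger's theorem says that they are equal when all paths are allowed. Once a policy forbids some paths, the second number can exceed the first, and both can be hard to compute.

Suppose, for example, that a network has access links $a$, backbone links $b$ and satellite links $c$. A packet may use access links and then either backbone or satellite links, so the permitted sequences are $a^*b^*\cup a^*c^*$. How much redundancy can this rule cost? We will see that a network may survive any three failures and yet have no two disjoint routes. We will also see that this factor of four is the worst possible. It is the number of stars in the expression.

For valley-free routing, Erlebach, Hall, Panconesi and Vukadinović [EHPV06] showed that the factor is two, and that two is also the best approximation ratio for disjoint routes. Curtis, McConnell and Massey [CMM07] considered networks with $k$ forwarding rules per node. They stated a $k$-approximation for disjoint routes and asked whether it is optimal. Behind their question lies a more general one: which feature of a policy determines the factor?

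We answer this for all policies that are inherited by subpaths and do not count hops. The factor is finite exactly when the policy permits shortcuts. In that case, three quantities coincide: the worst ratio of cuts to disjoint routes, the best polynomial-time approximation ratio (unless P = NP), and the number of stars in the shortest expression of the policy as a union of products. The number of forwarding rules can be exponentially smaller, so the $k$-approximation stated in [CMM07] cannot hold in general unless P = NP. For transitive forwarding relations, that number governs minimum node cuts instead, assuming the Unique Games Conjecture.

Section II defines the model. Section III reviews earlier work and proves the lower bounds, and Section IV gives the matching algorithm. Section V treats forwarding relations, temporal graphs and minimum cuts. Section VI discusses the scope of the results.

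## II. Policy-Constrained Routes

### A. Routing Policies

Let $\Sigma$ be a finite set of link **classes**. As in the work of Klöti *et al.* [KKAD15], a policy is the set of class sequences that a packet may follow. We do not assume that this set is regular.

*Definition 1:* A **hop-blind policy** is a set $L\subseteq\Sigma^*$ that contains a nonempty word and satisfies, for all words $x,w,y$ and letters $a$:

- (P1) if $xwy\in L$, then $w\in L$;
- (P2) $xay\in L$ if and only if $xaay\in L$.

It is **shortcut-closed** if, in addition, $xwy\in L$ implies $xy\in L$.

The basic examples come from forwarding rules. Let $\to$ be a reflexive relation on $\Sigma$, where $a\to b$ means that a packet arriving on class $a$ may leave on class $b$. The **transit policy** of $\to$ consists of the words whose consecutive letters are related. This is the model of [CMM07] with the same rules at every node. A transit policy is hop-blind, and it is shortcut-closed exactly when $\to$ is transitive.

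Definition 1 also covers rules that need memory, such as "at most three valleys" or "at most two different carriers."

### B. Routes and Cuts

*Definition 2:* A **network** is a finite multigraph with nonadjacent nodes $s$ and $t$. Each link is open in one or both directions, and each open direction has a class. A **route** is a simple $s$-$t$ path, following open directions, whose classes spell a word of $L$.

A network is **directed** if every link is one-way. It is **undirected** if every link is open both ways with the same class. Its size $n$ is its number of nodes and links.

We consider two modes. In **node mode**, the resources are the nodes other than $s$ and $t$. In **link mode**, they are the links, and the two directions of a link count as one resource. In either mode, $\nu$ is the maximum number of routes that pairwise share no resource. A **cut** is a set of resources that meets every route, and $\tau$ is the minimum size of a cut. Clearly $\nu\le\tau$.

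If $L$ is shortcut-closed, removing loops turns any $s$-$t$ walk that spells a word of $L$ into a route. We use this without further mention.

### C. The Size of a Policy

A **product** of length $k\ge1$ is an expression $I=I_1^*\cdots I_k^*$, where the $I_j$ are nonempty subsets of $\Sigma$. It is **reduced** if consecutive sets are incomparable under inclusion. Any product can be reduced, without changing its words, by repeatedly dropping a set that is contained in a neighbor.

An **$N$-block** for $A\subseteq\Sigma$ is a concatenation of $N$ words over $A$, each containing every letter of $A$. The following normal form is standard [Jul69], [ACBJ04].

*Lemma 1:*

1) Let $u_i$ be an $N$-block for $B_i$, and let $I$ be a product of length less than $N$. If $u_1\cdots u_r\in I$, there is a nondecreasing map $\varphi$ with $B_i\subseteq I_{\varphi(i)}$ for all $i$. In particular, $B_1^*\cdots B_r^*\subseteq I$.
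2) Two reduced products with the same words are identical.
3) A shortcut-closed hop-blind policy contains finitely many maximal products and is their union. Every expression of it as a finite union of products includes all of them.

*Proof:* For 1), a factorization of the word according to $I$ has fewer than $N$ break points. So one of the $N$ parts of each $u_i$ lies within a single factor, which defines $\varphi(i)$.

For 2), first let $I$ be reduced and let $\psi$ be nondecreasing with $I_i\subseteq I_{\psi(i)}$ for all $i$. If $\psi(i)>i$ for some $i$, the largest such $i$ satisfies $i<\psi(i)\le\psi(i+1)\le i+1$. This gives $I_i\subseteq I_{i+1}$, a contradiction. The case $\psi(i)<i$ is symmetric, so $\psi$ is the identity. Given two reduced products with the same words, part 1) supplies maps in both directions. Both compositions are the identity, so the products are identical.

For 3), every language closed under deleting letters is a finite union of concatenations of expressions $A^*$ and $\{a,\varepsilon\}$ [Jul69], [ACBJ04]. By (P2), we may replace $\{a,\varepsilon\}$ by $a^*$. By 1), a product contained in a finite union of products is contained in one of them. Both claims follow. ■

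*Definition 3:* The **size** $\Gamma(L)$ of a shortcut-closed hop-blind policy is the sum of the lengths of its maximal products, each in reduced form.

By Lemma 1, this is the least number of stars in an expression of $L$ as a union of products.

## III. Limitations Imposed by Policy

The closest earlier results are the following.

1) For valley-free routing, disjoint routes have a 2-approximation, and no better ratio is possible unless P = NP [EHPV06].
2) For the policy $a_1^*\cup\cdots\cup a_k^*$, Wu [Wu12] gave a $k$-approximation for node-disjoint routes and excluded ratios below two. Bonizzoni, Dondi and Pirola [BDP13] excluded ratio $k^{1-\epsilon}$ when $k$ is part of the input.
3) The policy $a_1^*\cdots a_k^*$ describes non-strict paths in temporal graphs of lifetime $k$. Berman [Ber96] and Kempe, Kleinberg and Kumar [KKK02] showed that the vertex form of Menger's theorem fails for temporal paths.
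4) For regular policies, Klöti *et al.* [KKAD15] bound path diversity by flows in the product of the network with an automaton.

Our hardness proofs place a hard two-path instance at each crossing of a fixed arrangement of paths. This idea is due to Guruswami *et al.* [GKR+03]. The main task is to find an arrangement of $\Gamma(L)$ paths in which changing paths never helps.

### A. A Crossing Gadget

Let $\phi$ be a CNF formula with three literal occurrences per clause. Its **gadget** has two sides. Each side is a series of bundles of parallel directed paths, with a single edge before, between and after the bundles.

- The **red side** has a bundle for each variable, with one path for each truth value.
- The **blue side** has a bundle for each clause, with one path for each literal occurrence.

The blue path of an occurrence has one inner node in common with the red path of the value that falsifies it. These **shared nodes** are distinct, and the sides are otherwise disjoint. Two facts are immediate.

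- (G1) The two sides have disjoint traversals if and only if $\phi$ is satisfiable.
- (G2) If each side is traversed by choosing uniformly in every bundle, each node is used at most once in expectation.

In the **link form** of the gadget, each shared node $w$ becomes a two-way link $w'w''$. The red path enters at $w'$ and leaves from $w''$. The blue path enters at $w''$ and leaves from $w'$. Facts (G1) and (G2) then hold for links.

### B. Shortcut-Closed Policies

In this subsection $L$ is shortcut-closed and hop-blind, and its maximal products are in reduced form. Write $I[p]=I_1^*\cdots I_p^*$, with $I[0]=\{\varepsilon\}$. Lemma 1 has the following consequence.

($*$) A reduced product that contains a maximal product, and is not identical to it, is not contained in $L$.

We first show that any two maximal products can cross at a place where a route cannot change from one to the other.

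*Lemma 2:* Let $I$ and $J$ be distinct maximal products, of lengths $k$ and $l$. There are indices $p,q$ such that $I[p]\supseteq J[q-1]$ and $J[q]\supseteq I[p-1]$, while neither $I[p]J_q^*\cdots J_l^*$ nor $J[q]I_p^*\cdots I_k^*$ is contained in $L$.

*Proof:* Neither product contains the other, so there is a first index $q$ with $I_q\ne J_q$. By symmetry, assume $J_q\not\subseteq I_q$. Let $p\ge q$ be least with $I_p\not\subseteq J_q$. It exists because $I\not\subseteq J$. The two containments follow from these choices.

The sets $I_p$ and $J_q$ are incomparable. This is clear if $p=q$. If $p>q$, then $J_q\subseteq I_p$ would give $I_{p-1}\subseteq I_p$.

Hence both products in the statement are reduced. The first contains $J$ and is longer than $J$. The second contains $I$ and differs from it at position $q$. Apply ($*$). ■

Fix such a choice for each unordered pair of maximal products. A **color** is a pair $(I,j)$, where $I$ is a maximal product and $j$ is one of its positions. Its alphabet is $I_j$. We distinguish three kinds of steps between colors:

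- a step from $(I,j)$ to $(I,j+1)$ is **forward**;
- its reverse is **backward**;
- a step in either direction between the chosen colors $(I,p)$ and $(J,q)$ is **sideways**.

*Lemma 3:* Suppose that a sequence of such steps leads from the first color of a maximal product to the last color of a maximal product. If the product $Q$ of the alphabets along the sequence is contained in $L$, then every step is forward.

*Proof:* Whenever the sequence is at a color $(J,j)$, the product of the alphabets so far contains $J[j]$. This holds initially and is preserved by forward and backward steps. Sideways steps preserve it by the containments in Lemma 2.

Suppose that the last step that is not forward goes from $(J,j)$ to $(K,i)$, where $K$ has length $l$. Then $Q\supseteq J[j]K_i^*\cdots K_l^*$. For a sideways step, this contradicts Lemma 2. For a backward step, the right side is $K[i+1]K_i^*\cdots K_l^*$. This product is reduced, contains $K$ and is longer than $K$, contradicting ($*$). ■

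*Theorem 1:* Let $L$ be a shortcut-closed hop-blind policy, and let $\Gamma=\Gamma(L)$. In both modes:

1) for every $\ell\ge1$, some network has $\nu=\ell$ and $\tau\ge\Gamma\ell$;
2) if $\Gamma\ge2$, it is NP-hard to distinguish $\nu\ge\Gamma$ from $\nu=1$.

In node mode, the networks can be taken to be all directed or all undirected.

*Proof:* We build a network from a formula $\phi$, beginning with node mode.

*Construction.* For each maximal product $I$, of length $k$, create **rows** $1,\dots,k$ from $s$ to $t$. There are $\Gamma$ rows in all. Each row of $I$ is a series of $k$ **segments**, and the edges of segment $j$ have color $(I,j)$. Each segment is a series of three nonempty parts: an **entrance**, a **waist** and an **exit**.

Every two rows meet in their own copy of the gadget of $\phi$, with one side inserted in series into each row.

- For rows $i<j$ of the same product, the red side is in the exit of segment $j-1$ of row $i$. The blue side is in the entrance of segment $j$ of row $j$.
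- For a row of $I$ and a row of $J\ne I$, the two sides are in the waists of the segments with the chosen colors $(I,p)$ and $(J,q)$.

Rows have no other inner nodes in common. Fix $N$ larger than the length of every maximal product. Replace each edge by a path spelling an $N$-block for the alphabet of its color. The links may be all one-way or all undirected. The reverse of a block is a block, and the argument below applies to both choices.

*Large cuts and satisfiable formulas.* Every traversal of a row is a route. Traverse all rows at random. By (G2), each resource is used at most once in expectation. A cut meets all $\Gamma$ traversals, so $\tau\ge\Gamma$. If $\phi$ is satisfiable, (G1) gives $\nu\ge\Gamma$.

*The form of a route.* By Lemma 1, the product of the alphabets along a route is contained in $L$. By Lemma 3, its colors are therefore $(I,1),\dots,(I,k)$, in that order, for one product $I$.

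Its part of color $(I,j)$ lies in segment $j$ of a single row $r_j$. This part begins in the entrance and ends in the exit, so it traverses the waist. There are two ways to pass to the next color:

- at the last node of the segment, in which case $r_{j+1}=r_j$;
- inside a gadget, in which case $r_j\le j$ and $r_{j+1}=j+1$.

*Unsatisfiable formulas.* Suppose that $\phi$ is unsatisfiable and that two routes are disjoint. If they belong to different products, they traverse the two sides of a gadget in their waists, contradicting (G1).

So they belong to the same product. Let their row sequences be $(r_j)$ and $(r'_j)$. They share no waist, so $r_j\ne r'_j$ for every $j$. Assume $r_1<r'_1=m$.

The second route cannot change rows before its $m$th segment, so $r'_j=m$ for all $j\le m$. The first satisfies $r_j\le\max(r_1,j)$, so $i=r_{m-1}$ is less than $m$. Since $r_m\ne r'_m=m$, we have $r_m=i$.

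Thus the first route traverses the whole exit of segment $m-1$ of row $i$. The second traverses the whole entrance of segment $m$ of row $m$. These contain the two sides of the gadget for rows $i$ and $m$, again contradicting (G1). Hence $\nu=1$.

*Link mode.* Use one-way links and the link form of every gadget. Give each direction of a link $w'w''$ one letter from the alphabet of the side that uses it. The bounds for cuts and for satisfiable formulas are unchanged.

Contracting the links $w'w''$ turns two link-disjoint routes into edge-disjoint walks of the directed network above. Their words are still in $L$, so Lemma 3 applies to them. They cannot both use an unshared inner node, since it has in-degree or out-degree one.

Suppose that both use a shared node. They enter on different edges and leave on different edges. If both keep their colors, both use $w'w''$. Otherwise they make opposite color changes, which cannot both be forward. So the walks are node-disjoint, and $\nu=1$ when $\phi$ is unsatisfiable.

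The construction is polynomial in the size of $\phi$, which proves 2). For 1), take $\ell$ copies of the network of an unsatisfiable formula, sharing only $s$ and $t$. ■

### C. All Other Hop-Blind Policies

When shortcuts are not permitted, the triangular grid of [GKR+03] applies.

*Theorem 2:* Let $L$ be hop-blind and not shortcut-closed. In both modes, there are arbitrarily large networks with $\nu=1$ and $\tau=\Omega(\sqrt n)$. For every $\epsilon>0$, it is NP-hard to approximate $\nu$ within $n^{1/2-\epsilon}$.

*Proof:* Choose $xgy\in L$ with $xy\notin L$. By (P1), $x$ and $y$ are nonempty. Let $a$ be the last letter of $x$ and $b$ the first letter of $y$. Make the choice with $a=b$ if possible.

We claim that no word of $x\{a,b\}^*y$ is in $L$. If $a=b$, this follows from (P2). If $a\ne b$, our choice and (P2) show that $x'cg'cy'\in L$ implies $x'cy'\in L$ for every letter $c$. Applying this to $a$ and then to $b$ gives

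$$x\,u\,ab\,v\,y\notin L\quad\text{for all words }u,v. \tag{1}$$

For $w\in\{a,b\}^*$, the word $awb$ contains $ab$. So $xawby\notin L$, and $xwy\notin L$ by (P2).

For $1\le r\le m$, let $V_r$ be the directed path through the points $(i,|i-2r|)$, $0\le i\le 2m+2$. Any two of these paths cross at exactly one point, and no three meet. Give falling links class $a$ and rising links class $b$. Replace each **floor point** $(2r,0)$ by a path spelling $g$. Join $s$ to the start of each $V_r$ by a path spelling $x$, and join its end to $t$ by a path spelling $y$.

Replace every crossing by a copy of a two-path instance $F$, with one terminal pair attached to each of the two crossing paths.

- If $a=b$, let $F$ be an instance of the directed two disjoint paths problem, which is NP-complete [FHW80]. Split its nodes so that link-disjoint paths are node-disjoint, and give all links class $a$.
- If $a\ne b$, let $F$ be the gadget of a formula, in the form appropriate to the mode. The red side has class $a$ and lies on the falling path. The blue side has class $b$ and lies on the rising path.

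For a yes-instance, the $V_r$ give $m$ disjoint routes, by (P2).

For a no-instance, two disjoint routes cannot both go straight through the same crossing. When $a\ne b$, this uses (1), which forces a route that goes straight to use only its own side. So when two disjoint routes meet at a crossing, both turn, and the upper one remains above.

The heights of two routes differ by an even number, which changes by at most two per step. Hence disjoint routes never exchange order, and the upper one never reaches the floor. But by the claim, every route uses a floor path. Thus $\nu\le1$.

Fix a no-instance in which each pair can be connected separately. Each resource lies on at most two of the $m$ routes along the $V_r$, so $\tau\ge m/2$, while $n=O(m^2)$. For the hardness statement, $n=O(m^2|F|)$, and we take $m$ to be a sufficiently large power of $|F|$. ■

## IV. An Optimal Algorithm for Disjoint Routes

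A flow computation in a constraint graph, as in [EHPV06] and [CMM07], gives many paths that may visit the same node in different phases. Erlebach *et al.* resolve such conflicts for two phases by recombining paths, at the cost of half of them. Repeating that step for $k$ phases guarantees only a $2^{-(k-1)}$ fraction. We instead resolve all phases at once.

### A. Stable Families of Paths

The following lemma is a form of the stable flow theorem of Fleiner [Fle14], which builds on work of Ostrovsky [Ost08]. We give a direct proof of the form we need.

*Lemma 4:* Let $D$ be an acyclic directed multigraph whose vertices are partitioned into directed paths, called rows, each with at least two vertices. Call the arcs of the rows **row arcs** and all other arcs **jumps**. Suppose that no jump is incident with the first or last vertex of a row. In polynomial time, one can find vertex-disjoint paths, each from a first vertex to a last vertex, such that:

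1) every row meets one of the paths;
2) no nonempty sequence of jumps leads, through unused vertices only, from a vertex that a path leaves by a row arc to a vertex that a path enters by a row arc.

*Proof:* We maintain disjoint paths that start at first vertices. At most one of them is **unfinished**, meaning that it does not end at a last vertex. A vertex on no path is either **fresh** or **dead**, and initially all vertices are fresh. A vertex is **closed** if it is dead or if a current path enters it by a jump.

If no path is unfinished, start one at a fresh first vertex, and stop if there is none. Otherwise, let $v$ be the end of the unfinished path and apply the first possible rule.

- (a) If a jump $vw$ has $w$ not closed, add it. If $w$ was already on a path, that path entered $w$ by a row arc, and by acyclicity it is a finished path. Delete that row arc. The path through $v$ takes over the part from $w$ onward, and the part before $w$ becomes the unfinished path.
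- (b) If the successor of $v$ in its row is fresh, extend the path to it by the row arc.
- (c) Remove $v$ from the path and declare it dead.

No vertex becomes fresh again. A closed vertex stays closed, since a jump is removed only when its head dies. Every step uses a fresh vertex, closes a vertex or kills a vertex. So there are at most $3|V(D)|$ steps.

At the end, no first vertex is fresh, the successor of a dead vertex is not fresh, and no last vertex is dead. Hence the earliest vertex of each row that is not dead lies on a path. This proves 1).

If a vertex is dead or is left by a row arc, then rule (a) once failed there, so all its jumps lead to closed vertices. An unused closed vertex is dead. By induction, the last vertex of a sequence as in 2) is closed. It therefore cannot be entered by a row arc. ■

### B. Routing Results

*Theorem 3:* Let $L$ be a shortcut-closed hop-blind policy. In either mode, one can find a set $\mathcal P$ of disjoint routes and a cut $X$ with

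$$|X|\le\Gamma(L)\,|\mathcal P|.$$

Given the maximal products of $L$, the time is polynomial in their total size and in $n$. In particular, $\tau\le\Gamma(L)\,\nu$, and $\mathcal P$ is a $\Gamma(L)$-approximation.

*Proof:* We begin with node mode and a single product $I_1^*\cdots I_k^*$.

Form a directed graph on $s$, $t$ and the **copies** $(v,j)$, for $v\ne s,t$ and $1\le j\le k$. Read $(s,j)$ as $s$ and $(t,j)$ as $t$. Include an arc from $(u,j)$ to $(v,j)$ whenever some link is open from $u$ to $v$ with a class in $I_j$. For $v\neq s,t$ and $j<k$, include an arc from $(v,j)$ to $(v,j+1)$.

Menger's theorem gives, for some $h$, a set of $h$ internally disjoint $s$-$t$ paths and a separator of $h$ copies. Every route lifts to this graph, so the nodes underlying the separator form a cut of size at most $h$.

Take the $h$ paths as rows, each with a private copy of $s$ and of $t$. For each node $v\ne s,t$, list the copies $(v,j)$ that lie on rows in increasing order of $j$. Add a jump from each listed copy to the next. Jumps increase $j$ and row arcs never decrease it, so the resulting multigraph is acyclic. Apply Lemma 4.

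Each resulting path has at most $k-1$ jumps and so meets at most $k$ rows. By 1), there are at least $h/k$ paths. Each projects to a walk whose word lies in the product.

Suppose that two of these walks share a node $v\ne s,t$. Among the used copies of $v$, choose two consecutive ones, $u$ before $u'$, that lie on different paths. The only jump out of $u$ leads to the next listed copy, which is either unused or equal to $u'$. So $u$ is left by a row arc. Likewise, $u'$ is entered by a row arc. The jumps from $u$ to $u'$ then contradict 2). Hence the walks are disjoint, and removing loops gives at least $h/k$ disjoint routes.

For general $L$, do this for every maximal product $I$, of length $k_I$. We obtain routes $\mathcal P_I$ and a set $X_I$ meeting all routes of $I$, with $|X_I|\le k_I|\mathcal P_I|$. Let $X$ be the union of the $X_I$, and let $\mathcal P$ be the largest $\mathcal P_I$. Then $X$ is a cut and $|X|\le\sum_I k_I|\mathcal P|=\Gamma(L)|\mathcal P|$.

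For link mode, let $E$ be the set of links. Subdivide each link by a **middle node**, giving both halves the directions and classes of the link. Replace every original node other than $s,t$ by $|E|+1$ twins, and run the algorithm in node mode.

Its routes give link-disjoint routes of the original network, since passing to that network only deletes letters. If its cut has more than $|E|$ nodes, output $E$ instead. Otherwise the cut misses a twin of every original node. By (P2), every original route lifts through these twins, so the middle nodes in the cut define a link cut. ■

Theorems 1 and 3 show that the worst-case value of $\tau/\nu$ is exactly $\Gamma(L)$. Unless P = NP, this is also the best approximation ratio for $\nu$.

## V. Transit Policies and Temporal Graphs

### A. Disjoint Routes

Let $\to$ be reflexive and transitive. Identifying classes that forward to each other gives a partial order $P$. Its number of elements is the number of distinct forwarding rules, which is the parameter $k$ of [CMM07].

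Each maximal chain of $P$ gives a reduced product. The policy is the union of these products, and none contains another. Theorems 1–3 therefore give the following.

*Corollary 1:* For the transit policy of a reflexive, transitive relation, in either mode, the worst-case value of $\tau/\nu$ is

$$\Gamma=\sum_{C\text{ a maximal chain of }P}|C|.$$

Unless P = NP, this is the best approximation ratio for $\nu$. For a reflexive relation that is not transitive, Theorem 2 applies.

Thus $\Gamma=k$ exactly when $P$ is a disjoint union of chains. If $P$ has $k/3$ levels of three incomparable elements, with each level below the next, then $\Gamma=(k/3)\,3^{k/3}$.

In a temporal graph of lifetime $k$, edges carry times in $\{1,\dots,k\}$, and the times along a non-strict temporal path are nondecreasing. This is the case in which $P$ is a chain.

*Corollary 2:* Let $s,t$ be nonadjacent vertices of a directed or undirected temporal graph of lifetime $k$. If there are at most $\ell$ internally vertex-disjoint non-strict temporal $s$-$t$ paths, then some set of at most $k\ell$ other vertices meets all such paths. The bound is attained for all $k$ and $\ell$. The maximum number of such disjoint paths has a polynomial $k$-approximation, and for every fixed $k\ge2$ any smaller ratio is NP-hard.

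### B. Minimum Cuts

For node cuts, a $k$-approximation follows from the constraint graph of [CMM07]. Harutyunyan, Koupayi and Pankratov [HKP23] give one for temporal graphs, where the problem is NP-hard already for lifetime two [ZFMN20].

We show that this ratio is optimal for every partial order, assuming the Unique Games Conjecture (UGC). The proof follows the method of Lee [Lee17], whose $k-\epsilon$ hardness for directed multicut corresponds to an antichain. Bérczi *et al.* [BCK+17] proved $2-\epsilon$ hardness under the UGC for the fixed-terminal node double cut, which is the valley-free node cut.

We use two published results. A **unique game** is a bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $\{1,\dots,R\}$ on each edge. A labeling $\lambda$ satisfies $uw$ if $\lambda(w)=\pi_{uw}(\lambda(u))$.

1) *Khot and Regev* [KR08]. Assume the UGC. For every $\zeta>0$ there is an $R$ for which the following cases are NP-hard to distinguish, in games where all vertices of $W$ have equal degree. In the yes case, some labeling satisfies all edges at a $1-\zeta$ fraction of the vertices of $W$. In the no case, no labeling satisfies more than a $\zeta$ fraction of the edges.
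2) *Mossel* [Mos10]. Let $\mu$ be a distribution on a product of two finite sets whose support forms a connected bipartite graph. For every $\delta>0$ there are $d$ and $\gamma>0$ with the following property, for all $R$. Let $(y,x)$ have distribution $\mu^R$, and let $f(y)$ and $g(x)$ be $[0,1]$-valued with means at least $\delta$. If $\mathbb E[f(y)g(x)]=0$, then some coordinate has degree-$d$ influence at least $\gamma$ on both functions.

We also use that the degree-$d$ influences of a $[0,1]$-valued function $f$ are nonnegative, sum to at most $d$, and equal those of $1-f$.

*Theorem 4:* Consider the transit policy of a reflexive, transitive relation with $|P|=k\ge2$. The minimum node cut has a polynomial $k$-approximation. Assuming the UGC, ratio $k-\epsilon$ is NP-hard for every $\epsilon>0$, even in undirected networks.

*Proof:* For the algorithm, build the graph of Theorem 3 with one copy of each node per element of $P$, and with arcs from each copy to all larger ones. A minimum separator has size at most $k\tau$ and projects to a cut.

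For hardness, choose letters $a_1,\dots,a_k$ representing the elements of $P$ in the order of a linear extension. Indices never decrease along a route, and every $s$-$t$ path of a single class is a route. We first allow node weights and undeletable nodes.

*Types.* Fix integers $B$ and $m$. A **type** is a pair $z=(i,r)$ with $1-kB\le i\le m$ and $1\le r\le B$. Put $z_j=i+(k-j)r$, so that $z_1>\dots>z_k$. There are $T=(m+kB)B$ types.

For each $j$ and each $\theta\in\{1,\dots,m\}$, exactly $B$ types have $z_j=\theta$. Two such conditions with different $j$ hold together for at most one type. So, for all $\theta_1,\dots,\theta_k\in\{1,\dots,m\}$,

$$|\{z: z_j=\theta_j\text{ for some }j\}|\ge kB-k^2. \tag{2}$$

*Distributions.* Let $\Omega=\{\star,1,\dots,m-1\}$. For $1\le\theta\le m$, define distributions $\mu_\theta^-$ and $\mu_\theta^+$ on pairs consisting of a bit and an element of $\Omega$:

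- Draw $\omega\in\Omega$ uniformly.
- If $\omega\ne\star$, the bit is 1 exactly when $\omega\ge\theta$.
- If $\omega=\star$, the bit is 1 for $\mu^-_\theta$ and 0 for $\mu^+_\theta$.
- Finally, with probability $1/m^2$, replace $\omega$ by $\star$.

All these distributions have the same marginal $\sigma$ on $\Omega$, with $\sigma(\star)\le 1/m+1/m^2$. Let $\beta_\theta$ be the distribution of a bit with mean $1-\theta/m$. The bit has distribution $\beta_{\theta-1}$ under $\mu^-_\theta$ and $\beta_\theta$ under $\mu^+_\theta$. Each support is connected, since $\star$ occurs with every possible value of the bit.

*Network.* Given a unique game, create a node $(w,z,x)$ of weight $\sigma^R(x)/|W|$ for each $w\in W$, type $z$ and $x\in\Omega^R$. The nodes with given $w$ and $z$ form a **cloud**.

Create an undeletable **hub** $(u,j,\theta,y)$ for each $u\in U$, $1\le j\le k$, $0\le\theta\le m$ and $y$ in the support of $\beta_\theta^R$. Identify all hubs with $\theta=0$ with $s$, and all hubs with $\theta=m$ with $t$.

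For each edge $uw$, type $z$ and index $j$ with $\theta=z_j\in\{1,\dots,m\}$, add undirected links of class $a_j$ as follows. Join $(w,z,x)$ to $(u,j,\theta-1,y)$ if every pair $(y_c,x_{\pi_{uw}(c)})$ is in the support of $\mu^-_\theta$. Join it to $(u,j,\theta,y)$ if every such pair is in the support of $\mu^+_\theta$.

*Yes case.* Let $\lambda$ be the labeling. Delete all clouds of every $w$ that has an unsatisfied edge, and all nodes with $x_{\lambda(w)}=\star$. The deleted weight is at most

$$T(1/m+1/m^2+\zeta). \tag{3}$$

Call $y_{\lambda(u)}$ the value of a hub, so $s$ has value 1 and $t$ has value 0. Across a surviving link of class $a_j$, the hub has value 1 exactly when $x_{\lambda(w)}\ge z_j$.

A route alternates between hubs and cloud nodes. If it enters a cloud node on class $a_j$ and leaves on class $a_{j'}$, then $j'\ge j$ and so $z_{j'}\le z_j$. It therefore cannot pass from value 1 to value 0. The deleted set is a cut.

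*No case.* Let $X$ be a cut and fix $0<\delta<1/2$. Call a node $j$-reachable if it can be reached from $s$ along links of class $a_j$, avoiding $X$. Define three families of indicator functions:

- $f_{u,j,\theta}(y)$ indicates that the hub $(u,j,\theta,y)$ is $j$-reachable;
- $g_{w,z,j}(x)$ indicates that $(w,z,x)$ is outside $X$ and is $j$-reachable;
- $g'_{w,z,j}(x)$ indicates that $(w,z,x)$ is outside $X$ and is not $j$-reachable.

Choose $d,\gamma$ from Mossel's theorem, valid for all the distributions $\mu_\theta^\pm$. Give each vertex of the game the list of coordinates that have degree-$d$ influence at least $\gamma$ on one of its functions. The lists have size at most some $\Lambda$ that is independent of $R$ and $\zeta$.

Call $uw$ **matched** if $\pi_{uw}$ maps an entry of the list of $u$ into the list of $w$. Random labels from the lists satisfy a matched edge with probability at least $\Lambda^{-2}$. So if $\zeta<\delta/\Lambda^2$, at most a $\delta$ fraction of the edges are matched.

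Let $uw$ be unmatched. For each $j$, the mean of $f_{u,j,\theta}$ is 1 at $\theta=0$ and 0 at $\theta=m$. Choose $\theta_j$ with

$$\mathbb E f_{u,j,\theta_j-1}\ge 1/2>\mathbb E f_{u,j,\theta_j}.$$

Let $z_j=\theta_j$, and align coordinates by $\pi_{uw}$. The links of the network give

$$\mathbb E[f_{u,j,\theta_j-1}\,g'_{w,z,j}]=0,\qquad \mathbb E[(1-f_{u,j,\theta_j})\,g_{w,z,j}]=0,$$

under the $R$th powers of $\mu^-_{\theta_j}$ and $\mu^+_{\theta_j}$, respectively. Since $uw$ is unmatched, both $g_{w,z,j}$ and $g'_{w,z,j}$ have mean less than $\delta$. Thus $X$ contains at least a $1-2\delta$ fraction of the weight of the cloud $(w,z)$.

The vertices of $W$ have equal degree, so at least a $1-\delta$ fraction of them have an unmatched edge. By (2), the weight of $X$ is at least

$$(1-\delta)(1-2\delta)(kB-k^2). \tag{4}$$

Choose $B$ large, then $m$ large, then $\delta$ small, and finally $\zeta$ small. The ratio of (4) to (3) then exceeds $k-\epsilon$.

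To remove weights, replace each cloud node by a number of twins proportional to its weight. These numbers are constants, since $\sigma$ is rational and $R$ is fixed. Replace each hub other than $s,t$ by more twins than there are cloud twins in total. A minimal cut contains all or none of the twins of a node. The cloud twins together form a cut, so a minimum cut contains no hub twin. The gap is preserved. ■

## VI. Discussion

Lemma 1 of [CMM07] states a $k$-approximation for edge-disjoint paths with $k$ rules per node. Its proof sketch concerns node cuts, and for those the argument is valid. For disjoint paths, the statement fails unless P = NP. The example in Section I has three rules and optimal ratio four.

If rules may vary between nodes, two rules already exclude every constant ratio. Given a graph, create an $s$-$t$ path for each vertex. For each edge, let the two corresponding paths share one link in opposite directions, and keep the paths otherwise internally disjoint. Let every node forward a packet only along the path on which it arrived. Link-disjoint routes then correspond to independent sets, whose maximum size is NP-hard to approximate within any constant [Zuc07].

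Theorem 3 reaches somewhat beyond hop-blind policies. In node mode, one may allow a single extra link, from a prescribed set of classes, between consecutive factors of a product. It suffices to add the arcs from $(u,j)$ to $(v,j+1)$ for those links, and the proof is unchanged. This covers the peering link at the top of a valley-free route.

Our lower bounds choose the classes of the two directions of a link freely, and some of them close directions. In an Internet graph, the reverse of a customer-to-provider link is always a provider-to-customer link. Theorem 3 applies to such graphs. For example, it gives the factor $2j+2$ when at most $j$ valleys are allowed. We have not proved that its factor remains optimal under that restriction on the network.

## VII. Conclusions and Future Work

For a hop-blind policy, the worst gap between cuts and disjoint routes can be read from the policy itself. It is $\Gamma(L)$ when shortcuts are permitted and unbounded otherwise. In the first case, a maximum flow for each maximal product, followed by a stable rerouting, achieves the best approximation ratio possible unless P = NP.

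Three questions remain. What is the exact constant for policies that count hops? What is it when the class of a link determines the class of its reverse? And what is the best ratio for minimum cuts under shortcut-closed policies that need memory, such as $a^*b^*a^*$?

## References

[ACBJ04] P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, and B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design*, 25:39–65, 2004.

[BCK+17] K. Bérczi, K. Chandrasekaran, T. Király, E. Lee, and C. Xu. Global and fixed-terminal cuts in digraphs. *APPROX/RANDOM*, 2017.

[BDP13] P. Bonizzoni, R. Dondi, and Y. Pirola. Maximum disjoint paths on edge-colored graphs: Approximability and tractability. *Algorithms*, 6:1–11, 2013.

[Ber96] K. A. Berman. Vulnerability of scheduled networks and a generalization of Menger's theorem. *Networks*, 28:125–134, 1996.

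[CMM07] A. R. Curtis, R. M. McConnell, and D. Massey. Efficient algorithms for optimizing policy-constrained routing. *IEEE IWQoS*, 2007.

[EHPV06] T. Erlebach, A. Hall, A. Panconesi, and D. Vukadinović. Cuts and disjoint paths in the valley-free path model. *Internet Mathematics*, 3(3):333–360, 2006.

[FHW80] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

[Fle14] T. Fleiner. On stable matchings and flows. *Algorithms*, 7:1–14, 2014.

[GKR+03] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences*, 67:473–496, 2003.

[HKP23] H. A. Harutyunyan, K. Koupayi, and D. Pankratov. Temporal separators with deadlines. arXiv:2309.14185, 2023.

[Jul69] P. Jullien. *Contribution à l'étude des types d'ordres dispersés*. Thesis, Université de Marseille, 1969.

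[KKAD15] R. Klöti, V. Kotronis, B. Ager, and X. Dimitropoulos. Policy-compliant path diversity and bisection bandwidth. *IEEE INFOCOM*, 2015.

[KKK02] D. Kempe, J. Kleinberg, and A. Kumar. Connectivity and inference problems for temporal networks. *Journal of Computer and System Sciences*, 64:820–842, 2002.

[KR08] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[Lee17] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017.

[Mos10] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19:1713–1756, 2010.

[Ost08] M. Ostrovsky. Stability in supply chain networks. *American Economic Review*, 98:897–923, 2008.

[Wu12] B. Y. Wu. On the maximum disjoint paths problem on edge-colored graphs. *Discrete Optimization*, 9:50–57, 2012.

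[ZFMN20] P. Zschoche, T. Fluschnik, H. Molter, and R. Niedermeier. The complexity of finding small separators in temporal graphs. *Journal of Computer and System Sciences*, 107:72–92, 2020.

[Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
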